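\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\seeapp}{\par\noindent\emph{Proof:} Given in the Appendix.\par\medskip}
\newcommand{\proofof}[1]{\par\bigskip\noindent\textbf{Proof of #1}\ }

\begin{document}

\title{\LARGE Long-Run Cost of Energy-Based Voronoi Assignment\\in Constant Flow Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy-based Voronoi partition of Ru and Mart\'inez gives each task in a constant flow to the vehicle that can reach it with the least energy. We ask what this rule costs in the long run. Tasks are independent and uniform in a channel at least as long as it is wide. They are served one at a time, all motion is charged, and waiting is free. In a fixed channel, the optimal energy per task for $n$ vehicles has order $n^{-1/2}$. We show that energy-based Voronoi assignment, with the best repositioning between tasks, has order exactly $1/\ln n$. Without repositioning, and with a periodic lateral boundary, we prove that the fleet is washed out: on long-run average, the $j$-th vehicle from upstream is within $O(j^{-1/10}\sqrt{\ln j})$ of the outlet, uniformly in $n$. In that setting no fleet improves on a single vehicle by more than an absolute constant factor, and the factor tends to one as the ratio of length to width grows. In a channel with banks, the factor tends to one provided that $\ln n$ is negligible compared with that ratio.
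\end{abstract}

\section{Introduction} \label{sec:intro}

Battery-powered vehicles that monitor a river or an ocean current must decide which of them will visit each new point of interest. Ru and Mart\'inez~\cite{RM11} showed that, in a flow of constant speed $B$ in the $x$ direction, the least energy needed to go from $p$ to $q$ is
\begin{equation}
J(p,q)=2B\,(d_{pq}+x_p-x_q)~, \label{eq:metric}
\end{equation}
where $d_{pq}$ is the Euclidean distance. They studied the Voronoi partition of this metric. As its motivating application, they suggested that assigning slowly arriving random tasks by this partition, with suitable guidance of the vehicles, minimizes the average energy of the group. The assignment is certainly the cheapest for the task at hand. However, it favors vehicles that lie upstream of the task, and it leaves them downstream of where they were.

In this paper, we determine the cumulative effect of this bias. We consider independent uniform tasks in a channel of length $L$ and width $w\le L$, served one at a time by $n$ vehicles that can wait at no cost. For fixed $L$ and $w$, the long-run energy per task has the following orders of magnitude in $n$.
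\begin{center}
\begin{tabular}{l|l|l}
Policy & Lateral boundary & Energy per task\\ \hline
Optimal (classical benchmark) & banks or periodic & $\Theta(n^{-1/2})$\\
Voronoi assignment, best repositioning & banks or periodic & $\Theta(1/\ln n)$\\
Voronoi assignment, no repositioning & periodic & $\Theta(1)$
\end{tabular}
\end{center}
Thus, once all motion is charged, no guidance makes the energy-based assignment optimal for a large fleet. In the last case the fleet accumulates at the outlet, and the work is done about as well by one vehicle.

Random tasks in the absence of a flow have been studied extensively. In light load, it is optimal for the waiting time to keep the vehicles at the median points of the region and to assign tasks by the standard Voronoi partition~\cite{BvR93,BFPSS11}. When the cost is the distance traveled, the model is the stochastic $k$-server problem. For a symmetric metric, Cogill and Lall~\cite{CL06} showed that assignment by the Voronoi partition of the medians is within a factor of two of the best policy, and~\cite{DEHLS17} treats time-varying task distributions. The work closest to ours concerns the greedy rule, in which the nearest server moves to the request and stays there. Its steady state on the circle is analyzed in~\cite{ADGKU10,Sch18}, again for a symmetric distance. On the geometric side, Eq.~\eqref{eq:metric} is a borderline case of the skew distances of~\cite{AACLP99}, and coverage under a mixed energy--time metric is studied in~\cite{RM13}. We know of no earlier analysis of repeated assignment under Eq.~\eqref{eq:metric}, and of no lower bound for it beyond the $n^{-1/2}$ bound that holds for every policy. Two of our tools are borrowed. One is the inclusion property of priority rules, known from paging~\cite{MGST70} and analogous to the basic coupling of attractive particle systems~\cite{Lig85}. The other is the bounded differences inequality~\cite{McD89}.

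We make four contributions. i) We show that, for \emph{every} placement of $n$ generators, the mean distance from a uniform point to its energy-based generator is at least of order $1/\ln n$. ii) We deduce that the best policy using the energy-based assignment has cost $\Theta(1/\ln n)$ (Theorem~\ref{thm:log}). iii) For the periodic channel without repositioning, we bound the mean distance of the $j$-th vehicle from the outlet, uniformly in the size and initial state of the fleet (Theorem~\ref{thm:washout}). This is our main result. iv) In the same setting, we show that every fleet spends at least a fixed fraction of the energy of a single vehicle, and almost all of it when $L/w$ is large. With banks, we obtain the latter conclusion when $\ln n=o(L/w)$ (Theorem~\ref{thm:energy}).

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:stream} relates energy to distance and bounds the length of a trip from below, and Section~\ref{sec:repos} applies this bound to policies with repositioning. Section~\ref{sec:greedy} establishes two properties of the dynamics without repositioning, which Section~\ref{sec:washout} combines to prove the washout and the energy bounds. Section~\ref{sec:concl} concludes, and the Appendix contains the proofs.

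\section{Problem Formulation} \label{sec:problem}

The channel is $Q=[0,L]\times Y$. The flow runs in the positive $x$ direction, and the \emph{outlet} is the set $x=L$. The channel is \emph{banked} if $Y=[0,w]$, and \emph{periodic} if $Y=\mathbb{R}/w\mathbb{Z}$. We always assume that the aspect ratio $A:=L/w$ is at least $1$. Statements that do not name the type of channel hold for both types.

For $p,q\in Q$, let $\Delta_{pq}\le w$ be the distance in $Y$ between $y_p$ and $y_q$, and let $d_{pq}=\sqrt{(x_p-x_q)^2+\Delta_{pq}^2}$. We choose the unit of energy so that $2B=1$. The energy metric of~\cite[Proposition~1]{RM11} is then
$$J(p,q)=d_{pq}+x_p-x_q~.$$
In the periodic channel, this is the minimum of the planar expression over the periodic copies of $q$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $z_+=\max(z,0)$.

A \emph{configuration} $S$ is a nonempty finite multiset of points of $Q$, namely the vehicle locations. For $q\in Q$, let $p_S(q)$ be the point $p\in S$ that minimizes $J(p,q)$, so that $q$ lies in its energy-based Voronoi cell. The energy and the length of the corresponding trip are
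$$u_S(q)=J(p_S(q),q)~,\qquad r_S(q)=d_{p_S(q)\,q}~.$$
Ties are broken by the lexicographic order of the locations. They occur only on a null set of points $q$, since the planar bisector of two distinct points is a branch of a hyperbola, a line, or a half line~\cite[Section~III-B]{RM11}.

Tasks $q_1,q_2,\dots$ are independent and uniformly distributed in $Q$. Each is completed before the next appears. A vehicle that is not moving spends no energy (e.g., it is moored).

\begin{definition}
A \emph{policy} starts from a given configuration of $n$ vehicles. Before each task is revealed, it may reposition vehicles within $Q$, using the past only. It then sends one vehicle to the task. Every move from $p$ to $p'$ costs $J(p,p')$. If $W_T$ is the total energy spent up to the completion of task $T$, the \emph{cost} of the policy is $\cJ=\liminf_{T\to\infty}\E W_T/T$.
\end{definition}

\begin{definition}
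A \emph{Voronoi policy} always sends the vehicle $p_S(q)$, where $S$ is the configuration when task $q$ is revealed. The \emph{greedy policy} is the Voronoi policy that never repositions. Its configurations form the Markov chain
$$S_t=F_{q_t}(S_{t-1})~,\qquad F_q(S):=S-\{p_S(q)\}+\{q\}~,$$
where $+$ and $-$ are multiset operations.
\end{definition}

\begin{problem}
Determine how the costs of the best Voronoi policy and of the greedy policy depend on $n$, and where the greedy policy takes the vehicles.
\end{problem}

\section{Energy Metric Along Streamlines and Lower Bound on Trip Length} \label{sec:stream}

We first show that long-run energy equals long-run distance. We then show that the energy-based partition always produces long trips.

\subsection{Energy and Distance: Long-Run Equivalence}

Along the itinerary of one vehicle, the terms $x_p-x_{p'}$ in the costs of successive moves telescope. Hence, for every policy,
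\begin{equation}
\big|\,W_T-(\text{total distance traveled up to task }T)\,\big|\le nL~. \label{eq:telescope}
\end{equation}
The optimal cost therefore does not depend on the flow, and has the classical order (cf.~\cite{BvR93,CL06}).

\begin{proposition} \label{prop:benchmark}
The infimum $\cJ_n^*$ of the costs of all policies with $n$ vehicles satisfies
$$c\,\big(\sqrt{Lw/n}+L/n\big)\le \cJ_n^*\le C\,\big(\sqrt{Lw/n}+L/n\big)~.$$
\end{proposition}
\seeapp

\subsection{Lower Bound on Trip Length}

The following facts are immediate from the formula for $J$ and from $d_{pq}+|x_p-x_q|\le 3L$:
\begin{align}
&J(p,q)\ge 2(x_p-x_q)_+~, &&J(p,q)\le\Delta_{pq}\ \text{ if }x_p\le x_q~, \label{eq:basic1}\\
&\Delta_{pq}^2=J(p,q)\big(J(p,q)+2(x_q-x_p)\big)~, &&\frac{\Delta_{pq}^2}{3L}\le J(p,q)\le 3L~. \label{eq:basic2}
\end{align}
Moreover, for $q\ne p$,
\begin{equation}
\frac{\partial J(p,q)}{\partial x_q}=\frac{x_q-x_p}{d_{pq}}-1=-\frac{J(p,q)}{d_{pq}}\in[-2,0]~. \label{eq:derivative}
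\end{equation}
In particular, $u_S(x,y)$ is nonincreasing and $2$-Lipschitz in $x$.

Eq.~\eqref{eq:derivative} says that $\ln u_S$ decreases along a streamline at the rate $1/r_S$. Short trips thus force $u_S$ to become exponentially small, which requires exponentially many vehicles. To state this precisely, let
$$\ell(N)=1+2\ln(6eNA)~.$$

\begin{proposition} \label{prop:stream}
Let $S$ be a configuration of $n$ vehicles, and let $q$ be uniform in $Q$.
\begin{itemize}
\item[(a)] $\E[1/r_S(q)]\le 2\ln(6enA)/L$, and hence $\E\,r_S(q)\ge L/(2\ln(6enA))$.
\item[(b)] Let $0\le a<b\le L$, $h=(b-a)/3$ and $I=[a+h,b-h]$. If at most $N$ vehicles have $x$ coordinate less than $b$, where $N\ge1$, then
$$\E\big[\min(r_S(q),h)\,\mathbf{1}\{x_q\in I\}\big]\ge\frac{(b-a)^2}{9L\,\ell(N)}~.$$
\end{itemize}
\end{proposition}
\seeapp

\section{Voronoi Assignment with Repositioning: Lower and Upper Bounds} \label{sec:repos}

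Proposition~\ref{prop:stream}(a) holds for every configuration, so repositioning cannot avoid it. Its order is attained by stations whose density grows exponentially in the direction of the flow.

\begin{theorem} \label{thm:log}
Every Voronoi policy with $n$ vehicles has cost
$$\cJ\ge\frac{L}{2\ln(6enA)}~.$$
For every $n\ge2$, there is a Voronoi policy with cost at most $CL/\ln n$.
\end{theorem}
\seeapp

\begin{remark}
In a fixed channel, the best Voronoi policy exceeds the optimum by a factor $\Theta(\sqrt n/\ln n)$, in contrast with the factor of two for symmetric metrics~\cite{CL06}. A cost of $\epsilon L$ needs $\exp(\Theta(1/\epsilon))$ vehicles instead of $\Theta(\epsilon^{-2})$. The optimal order is recovered by assigning tasks according to the round-trip energy $J(p,q)+J(q,p)=2d_{pq}$ from fixed stations, that is, by the standard Voronoi partition. \hfill$\diamondsuit$
\end{remark}

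\section{Greedy Assignment: Inclusion Property and Downstream Drift} \label{sec:greedy}

From now on, $S_t$ is the greedy chain with a deterministic initial configuration. We first compare chains that serve the same tasks, and then estimate how fast the vehicles move downstream.

\subsection{Inclusion Property}

\begin{proposition} \label{prop:inclusion}
\begin{itemize}
\item[(a)] If $S\subseteq S'$, then $F_q(S)\subseteq F_q(S')$ for every $q\in Q$.
\item[(b)] Let $0\le t\le T$ with $T\ge1$, and let $Z$ be the number of vehicles of $S_t$ in a fixed Borel set. For $\lambda>0$, each of $\Prob(Z\ge\E Z+\lambda)$ and $\Prob(Z\le\E Z-\lambda)$ is at most $\exp(-\lambda^2/(2T))$.
\end{itemize}
\end{proposition}
\seeapp

By part (a), we are free to add fictitious vehicles when proving that a region contains few vehicles. Note that the bound in part (b) does not depend on the size of the fleet.

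\subsection{Downstream Drift}

Let $X_1(S)\le\dots\le X_n(S)$ be the $x$ coordinates of the vehicles, and set $X_j(S)=L$ for $j>n$. For $1\le k\le n$ and $b\in[0,L]$, define
$$\Phi_{k,b}(S)=\sum_{j>k}\big(b-X_j(S)\big)_+~,\qquad \eta_k(S)=\max_{y\in Y}u_S\big(X_k(S),y\big)~.$$
The potential $\Phi_{k,b}$ ignores the $k$ vehicles farthest upstream. The quantity $\eta_k$ is small when those vehicles are spread across the channel, in which case they screen the others from being called upstream. By Eq.~\eqref{eq:basic1}, we always have $\eta_k\le w$.

\begin{proposition} \label{prop:drift}
Let $S$ have at least $k$ vehicles.
\begin{itemize}
\item[(a)] For every $q\in Q$, the vehicle $p=p_S(q)$ satisfies $x_p\le\max(x_q,X_k(S))+\eta_k(S)/2$.
\item[(b)] If at most $N$ vehicles have $x$ coordinate less than $b$, where $N\ge1$, then for uniform $q$,
$$\E\,\Phi_{k,b}(F_q(S))-\Phi_{k,b}(S)\le 2\eta_k(S)-\frac{(b-X_{k+1}(S))_+^2}{9L\,\ell(N)}~.$$
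\end{itemize}
\end{proposition}
\seeapp

The downstream drift weakens only logarithmically with the number of vehicles. Summing it over a window of $T$ tasks gives the following.

\begin{corollary} \label{cor:window}
Let $S_0$ have at least $k$ vehicles, and let at most $M$ of its vehicles have $x$ coordinate less than $b$. If $\E\,\eta_k(S_t)\le\eta$ for $0\le t<T$, then
$$\frac1T\sum_{t=0}^{T-1}\E\big(b-X_{k+1}(S_t)\big)_+\le 3\sqrt{L\,\ell(M+T)\Big(2\eta+\frac{LM}{T}\Big)}~.$$
\end{corollary}
\seeapp

\section{Washout of the Fleet and Lower Bound on Energy} \label{sec:washout}

\subsection{Washout: Periodic Channel}

Corollary~\ref{cor:window} is useful when the leading vehicles are spread across the channel, which need not be the case. In the periodic channel we can enforce it by adding lateral translates of the fleet. The enlarged chain is symmetric in distribution. By Proposition~\ref{prop:inclusion}(b), it also stays nearly symmetric in realization, for a time much longer than the drift needs to act.

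\begin{proposition} \label{prop:screen}
Let the channel be periodic and let $m\ge1$ be an integer. Suppose that $S_0$ has at least $m^5$ vehicles and is invariant under the shift $\sigma(x,y)=(x,y+w/m)$. Then $\E\,\eta_{m^5}(S_t)\le Cw/m$ for all $0\le t\le m^7$.
\end{proposition}
\seeapp

It follows that the vehicles of ranks $m^5+1$ and $(2m)^5+1$ are close to each other in $x$ on time average. These gaps are summable as $m$ doubles, and this removes the dependence on $n$. Define the mean distance of the $j$-th vehicle from the outlet by
$$D_j(H)=\frac1H\sum_{t=0}^{H-1}\E\big[L-X_j(S_t)\big]~,\qquad D_j=\limsup_{H\to\infty}D_j(H)~.$$

\begin{theorem} \label{thm:washout}
Let the channel be periodic. For every $n$, every initial configuration of $n$ vehicles, and all $j\ge2$ and $H\ge1$, the greedy policy satisfies
$$D_j(H)\le CL\,\frac{\sqrt{\ln(2jA)}}{j^{1/10}}+\frac{2L\,n^{7/5}}{H}~.$$
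\end{theorem}
\seeapp

\begin{remark}
Fix $\epsilon>0$. By Markov's inequality, there is a number $j$, depending only on $\epsilon$ and $A$, such that all but $j$ vehicles are within $\epsilon L$ of the outlet for an expected long-run fraction at least $1-\epsilon$ of the tasks. The time averages show this once the number of tasks is large compared with $n^{7/5}$. \hfill$\diamondsuit$
\end{remark}

\subsection{Energy: Comparison with a Single Vehicle}

A single vehicle that goes from each task to the next has cost $\cJ_1=\E J(q_1,q_2)=\E\,d_{q_1q_2}$. Since $\E|x_{q_1}-x_{q_2}|=L/3$, we have $L/3\le\cJ_1\le L/3+w$.

\begin{theorem} \label{thm:energy}
Let $\cJ_n$ be the cost of the greedy policy from any initial configuration of $n$ vehicles. Then $\cJ_n\le\cJ_1$, and the following hold.
\begin{itemize}
\item[(a)] In the periodic channel, for every $n$,
$$\cJ_n\ge c\,\cJ_1\qquad\text{and}\qquad \cJ_n\ge\Big(1-C\sqrt{\ln(2A)/A}\Big)\cJ_1~.$$
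\item[(b)] In the banked channel, for every $n$,
$$\cJ_n\ge\Big(1-C\sqrt{\ln(2nA)/A}\Big)\cJ_1~.$$
\end{itemize}
\end{theorem}
\seeapp

\begin{remark}
In the original units, a greedy fleet of any size in a long periodic channel spends about $2BL/3$ per task. In a long banked channel, the number of vehicles needed to halve the cost of one vehicle is at least exponential in $L/w$. By Proposition~\ref{prop:benchmark}, a bounded number of vehicles with fixed territories achieves the same saving. \hfill$\diamondsuit$
\end{remark}

\section{Conclusions} \label{sec:concl}

We have studied the repeated use of the energy-based Voronoi partition for uniform random tasks in a channel. The partition minimizes the energy of each trip, but it does so by choosing long downstream trips, whose length must eventually be paid for. With the best repositioning, the cost decays only like $1/\ln n$. Without repositioning, in the periodic channel, the fleet is washed to the outlet and the cost stays bounded away from zero.

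Three questions remain open. First, our bounds that are uniform in $n$ are proved only for the periodic channel, because Proposition~\ref{prop:screen} uses lateral translations. In a fixed banked channel, Theorem~\ref{thm:log} bounds the greedy cost below by order $1/\ln n$, and we do not know whether this cost tends to zero. Second, we do not expect the exponent $1/10$ in Theorem~\ref{thm:washout} to be sharp. Last, it would be useful to know how much weight on travel time, as in the mixed metric of~\cite{RM13}, is needed to prevent the washout.

\appendix

\proofof{Proposition~\ref{prop:benchmark}}
A uniform task is within distance $s$ of a given vehicle with probability at most $\min(\pi s^2/(Lw),\,2s/L)$. For $s=\max(\sqrt{Lw/(2\pi n)},\,L/(4n))$, it is therefore farther than $s$ from all vehicles with probability at least $1/2$. Eq.~\eqref{eq:telescope} gives $\cJ_n^*\ge s/2$.

For the upper bound, divide $Q$ into an $n\times1$ grid if $n\le A$, and into a $\lfloor\sqrt{nA}\rfloor\times\lfloor\sqrt{n/A}\rfloor$ grid otherwise. There are at most $n$ cells, each of diameter at most $C(\sqrt{Lw/n}+L/n)$. Station a vehicle at the center of each cell, let it serve the tasks in that cell, and return it after each task. A round trip costs at most twice the diameter of a cell.

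\proofof{Proposition~\ref{prop:stream}}
Write $u=u_S$ and $r=r_S$. Fix $y$ different from the $y$ coordinates of all vehicles. Then $u(\cdot,y)$ is a minimum of finitely many smooth positive functions. At almost every $x$, its derivative equals that of the function attaining the minimum. By Eq.~\eqref{eq:derivative}, for $x_1<x_2$,
\begin{equation}
\int_{x_1}^{x_2}\frac{dx}{r(x,y)}=\ln\frac{u(x_1,y)}{u(x_2,y)}~. \label{eq:log}
\end{equation}

Consider any set of at most $N$ vehicles, where $N\ge1$. Let $\delta(y)\le w$ be the distance in $Y$ from $y$ to the nearest of their $y$ coordinates, with $\delta(y)=w$ if the set is empty. For uniform $y$ we have $\Prob(\delta(y)\le s)\le 2Ns/w$. Hence $\E_y\ln\frac{w}{2N\delta(y)}\le\int_0^\infty e^{-\tau}d\tau=1$, which gives
\begin{equation}
\E_y\ln\frac{3L}{\delta(y)}\le\ln(6eNA)~. \label{eq:meanlog}
\end{equation}

\textbf{Part (a)}: Define $\delta$ by all $n$ vehicles. By Eq.~\eqref{eq:basic2}, $u(0,y)/u(L,y)\le(3L/\delta(y))^2$. Eqs.~\eqref{eq:log} and~\eqref{eq:meanlog} give the first claim, and Jensen's inequality gives the second.

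\textbf{Part (b)}: Define $\delta$ by the vehicles with $x$ coordinate less than $b$. We claim that
$$u(a+h,y)/u(b-h,y)\le(3L/\delta(y))^2~.$$
There are two cases.
\begin{itemize}
\item $u(b-h,y)<2h$. By Eq.~\eqref{eq:basic1}, the vehicle that serves $(b-h,y)$ has $x$ coordinate less than $b$. By Eq.~\eqref{eq:basic2}, $u(b-h,y)\ge\delta(y)^2/(3L)$ and $u(a+h,y)\le3L$.
\item $u(b-h,y)\ge2h$. The interval $I$ has length $h$ and $u$ is $2$-Lipschitz in $x$. The ratio is thus at most $2$, which is less than $(3L/\delta(y))^2$.
\end{itemize}
Since $1/\min(r,h)\le1/h+1/r$, Eqs.~\eqref{eq:log} and~\eqref{eq:meanlog} yield $\E_y\int_I dx/\min(r,h)\le\ell(N)$. By the Cauchy--Schwarz inequality, $\E_y\int_I\min(r,h)\,dx\ge h^2/\ell(N)$. Dividing by $L$ completes the proof.

\proofof{Theorem~\ref{thm:log}}
Each task is independent of the configuration in which it is revealed. The lower bound therefore follows from Proposition~\ref{prop:stream}(a) and Eq.~\eqref{eq:telescope}.

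For the upper bound, let $m\ge1$ be the largest integer with $m2^m\le n$, so that $m\ge c\ln n$. Let $h=L/m$. For $i=0,\dots,m-1$, column $i$ consists of $m2^i$ stations on the line $x=ih$, at the midpoints of equal subintervals of $Y$. There are fewer than $n$ stations. Put every vehicle at a station, leaving no station empty, and return each dispatched vehicle to its station. It suffices to show that this configuration $S$ satisfies $\E\,r_S(q)\le Ch$.

Every $y\in Y$ is within lateral distance $\delta_i=w/(m2^{i+1})$ of a station of column $i$. By Eq.~\eqref{eq:basic1}, $u_S\le\delta_0\le h/2$ on $Q$. Fix $x_q\in[ih,(i+1)h)$, let $y_q$ be uniform, and let $p=p_S(q)$. If $p$ is in column $i$ or a later one, then $x_q-x_p\le h$.

Suppose instead that $p$ is in column $i-s$ with $1\le s\le i$, so that $x_q-x_p\le(s+1)h$. Column $i-1$ is at least $h$ upstream of $q$. The identity in Eq.~\eqref{eq:basic2}, applied to the nearest station of that column, gives $u_S(q)\le\delta_{i-1}^2/(2h)$. Applied to $p$, it then gives
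$$\Delta_{pq}^2\le\frac{\delta_{i-1}^2}{2h}\Big(\frac h2+2(s+1)h\Big)\le(s+2)\,\delta_{i-1}^2~.$$
Hence $p$ is in column $i-s$ with probability at most $m2^{i-s}\cdot2\sqrt{s+2}\,\delta_{i-1}/w=2^{1-s}\sqrt{s+2}$. Since $r_S(q)=u_S(q)+x_q-x_p$, we conclude that
$$\E\,r_S(q)\le\frac h2+h+h\sum_{s\ge1}(s+1)\,2^{1-s}\sqrt{s+2}\le Ch~.$$

\proofof{Proposition~\ref{prop:inclusion}}
\textbf{Part (a)}: Let $p=p_S(q)$ and $p'=p_{S'}(q)$. If $p'\in S$, then $p=p'$, because both choices use the same ranking of locations. If $p'\notin S$, then $S\subseteq S'-\{p'\}$. In both cases $S-\{p\}\subseteq S'-\{p'\}$, and adding $q$ to both sides proves the claim.

\textbf{Part (b)}: Regard $Z$ as a function of $q_1,\dots,q_t$. Fix all tasks except $q_s$, and let $S=S_{s-1}$ and $G=F_{q_t}\circ\dots\circ F_{q_{s+1}}$. Both $S$ and $F_{q_s}(S)$ are obtained from $S+\{q_s\}$ by deleting one vehicle. By part (a), both $G(S)$ and $S_t=G(F_{q_s}(S))$ are obtained from $G(S+\{q_s\})$ by deleting one vehicle. Thus $Z$ is within $1$ of the corresponding count for $G(S)$, which does not depend on $q_s$. Changing $q_s$ therefore changes $Z$ by at most $2$.

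The bounded differences inequality~\cite{McD89} states the following. If a function of independent variables changes by at most $c_s$ when the $s$-th variable is changed, then it deviates from its mean by $\lambda$ or more in a given direction with probability at most $\exp(-2\lambda^2/\sum_sc_s^2)$. Here $\sum_sc_s^2\le4T$.

\proofof{Proposition~\ref{prop:drift}}
Write $u=u_S$, $r=r_S(q)$, $X_j=X_j(S)$ and $\eta=\eta_k(S)$. Since $u$ is nonincreasing in $x$, we have $u(x,y)\le\eta$ whenever $x\ge X_k$.

\textbf{Part (a)}: Let $z=\max(x_q,X_k)$. By Eq.~\eqref{eq:basic1} and the Lipschitz property,
$$2(x_p-x_q)\le u(q)\le u(z,y_q)+2(z-x_q)\le\eta+2(z-x_q)~.$$
Hence $x_p\le z+\eta/2$.

\textbf{Part (b)}: Let $\nu(x)$ be the number of vehicles with $x$ coordinate at most $x$. Then
$$\Phi_{k,b}(S)=\int_0^b(\nu(x)-k)_+\,dx~.$$
Let $\xi=\Phi_{k,b}(F_q(S))-\Phi_{k,b}(S)$. There are two cases.
\begin{itemize}
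\item $x_p>x_q$. The move raises $\nu$ by one on $[x_q,x_p)$. This affects the integrand only where $\nu\ge k$, i.e., where $x\ge X_k$. By part (a), $\xi\le\eta/2$.
\item $x_p\le x_q$. The move lowers $\nu$ by one on $[x_p,x_q)$, so $\xi\le0$. The integrand drops by one on the part of this interval where $x\ge X_{k+1}$.
\end{itemize}
Thus $\xi\le\eta/2$ always, which settles the case $X_{k+1}\ge b$.

Now let $a=X_{k+1}<b$, and define $h$ and $I$ as in Proposition~\ref{prop:stream}(b). Let $x_q\in I$. Then $x_q-x_p=r-u(q)\ge r-\eta$. In the first case above, this gives $r\le\eta$. In the second case, it gives
$$-\xi=\min(x_q-x_p,\;x_q-a)\ge\min(r,h)-\eta~.$$
Therefore, for every $q\in Q$,
$$\xi\le2\eta-\min(r,h)\,\mathbf{1}\{x_q\in I\}~.$$
Taking expectations and applying Proposition~\ref{prop:stream}(b) completes the proof.

\proofof{Corollary~\ref{cor:window}}
One vehicle moves per task. For $t<T$, at most $M+T$ vehicles of $S_t$ thus have $x$ coordinate less than $b$. Also $\Phi_{k,b}(S_0)\le LM$ and $\Phi_{k,b}\ge0$. Summing Proposition~\ref{prop:drift}(b) over $t$ gives
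$$\sum_{t=0}^{T-1}\frac{\E\,(b-X_{k+1}(S_t))_+^2}{9L\,\ell(M+T)}\le 2T\eta+LM~.$$
The claim follows from Jensen's inequality.

\proofof{Proposition~\ref{prop:screen}}
Fix $t\le m^7$ and let $k=m^5$. The shift $\sigma$ preserves $J$ and the uniform distribution, and ties have probability zero. Hence $\sigma S_t$ has the same distribution as $S_t$.

Divide $Q$ into the $m$ strips $[0,L]\times[iw/m,(i+1)w/m)$. Let $Z_i(x)$ be the number of vehicles of $S_t$ in strip $i$ with $x$ coordinate at most $x$. Its mean $\mu(x)$ does not depend on $i$. The function $\mu$ is nondecreasing and right-continuous, and $\mu(L)\ge m^4$. We can therefore define the deterministic number
$$x^*=\min\{x\in[0,L]~|~\mu(x)\ge m^4/2\}~.$$
We apply Proposition~\ref{prop:inclusion}(b) with $T=m^7$ and $\lambda=m^4/2$, so that $\lambda^2/(2T)=m/8$.
\begin{itemize}
\item For each $i$, $\E Z_i(x^*)\ge\lambda$. Hence $\Prob(Z_i(x^*)=0)\le e^{-m/8}$.
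\item Let $Z$ be the total number of vehicles with $x$ coordinate strictly less than $x^*$. By the minimality of $x^*$, $\E Z\le m\cdot m^4/2\le k-\lambda$. Hence $\Prob(Z\ge k)\le e^{-m/8}$.
\end{itemize}
Suppose that none of these $m+1$ events occurs. Then $X_k(S_t)\ge x^*$, so every strip contains a vehicle with $x$ coordinate at most $X_k(S_t)$. By Eq.~\eqref{eq:basic1}, $\eta_k(S_t)\le w/m$. Since $\eta_k\le w$ in all cases,
$$\E\,\eta_k(S_t)\le\frac wm+w(m+1)e^{-m/8}\le\frac{Cw}{m}~.$$

\proofof{Theorem~\ref{thm:washout}}
\textbf{Step 1} (from windows to time averages). This step holds in both types of channel. Suppose that $k$, $M$, $T$ and $\epsilon$ are such that, from \emph{every} initial configuration of $n$ vehicles,
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\big[X_{M+1}(S_0)-X_{k+1}(S_t)\big]\le\epsilon~. \label{eq:hyp}
\end{equation}
By the Markov property, for each $s\ge0$,
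$$\frac1T\sum_{t=0}^{T-1}\E\big[L-X_{k+1}(S_{s+t})\big]\le\E\big[L-X_{M+1}(S_s)\big]+\epsilon~.$$
Average this over $s=0,\dots,H-1$. Any sequence $f$ with values in $[0,L]$ satisfies $\sum_{s<H}f(s+t)\ge\sum_{s<H}f(s)-tL$. Hence
\begin{equation}
D_{k+1}(H)\le D_{M+1}(H)+\epsilon+\frac{LT}{H}~. \label{eq:average}
\end{equation}

\textbf{Step 2} (one scale). Let $m\ge1$ be an integer with $m^5<n$. We prove Eq.~\eqref{eq:hyp} for
$$k=m^5~,\qquad M=(2m)^5~,\qquad T=m^7~,\qquad\epsilon=CL\sqrt{\ln(2mA)/m}~.$$
Given $S_0$, let $b=X_{M+1}(S_0)$. With $\sigma$ as in Proposition~\ref{prop:screen}, let
$$\bar S_0=S_0+\sigma S_0+\dots+\sigma^{m-1}S_0~.$$
This configuration is $\sigma$-invariant and has at least $k$ vehicles. At most $mM=32m^6$ of its vehicles have $x$ coordinate less than $b$.

Let $\bar S_t$ be the greedy chain that starts from $\bar S_0$ and serves the same tasks as $S_t$. By Proposition~\ref{prop:inclusion}(a), $S_t\subseteq\bar S_t$, and so $X_{k+1}(S_t)\ge X_{k+1}(\bar S_t)$. By Proposition~\ref{prop:screen}, Corollary~\ref{cor:window} applies to $\bar S_t$ with $\eta=Cw/m$. The left side of Eq.~\eqref{eq:hyp} is therefore at most
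$$\frac1T\sum_{t=0}^{T-1}\E\big(b-X_{k+1}(\bar S_t)\big)_+\le3\sqrt{L\,\ell(33m^7)\,\frac{2Cw+32L}{m}}\le CL\sqrt{\frac{\ln(2mA)}{m}}~.$$

\textbf{Step 3} (all scales). Let $m=\lfloor(j-1)^{1/5}\rfloor\ge1$ and $m_i=2^im$. For each $i\ge0$ with $m_i^5<n$, Steps 1 and 2 give
$$D_{m_i^5+1}(H)\le D_{m_{i+1}^5+1}(H)+CL\sqrt{\frac{\ln(2m_iA)}{m_i}}+\frac{Lm_i^7}{H}~.$$
For the first $i$ with $m_i^5\ge n$, we have $D_{m_i^5+1}(H)=0$ by the convention on $X_j$. We add these inequalities. The sum of $m_i^7$ over all $i$ with $m_i^5<n$ is at most $2n^{7/5}$, and $\ln(2m_iA)\le(i+1)\ln(2mA)$. Since $j\ge m^5+1$, we obtain
$$D_j(H)\le D_{m^5+1}(H)\le CL\sqrt{\frac{\ln(2mA)}{m}}\;\sum_{i\ge0}\sqrt{\frac{i+1}{2^i}}+\frac{2Ln^{7/5}}{H}~.$$
The series converges and $cj^{1/5}\le m\le j$, which proves the theorem.

\proofof{Theorem~\ref{thm:energy}}
For $t\ge1$ we have $q_t\in S_t$, so $u_{S_t}(q_{t+1})\le J(q_t,q_{t+1})$. Hence $\cJ_n\le\cJ_1$. For the lower bounds we may assume that $n\ge2$. Steps 1 and 2 hold in both types of channel.

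\textbf{Step 1} (the second vehicle controls the cost). We show that
\begin{equation}
\cJ_n\ge\cJ_1-\tfrac32w-D_2~. \label{eq:second}
\end{equation}
Let $z=(X_2(S_t)-w/2)_+$ and $q=q_{t+1}$. We claim that $x_q<z$ implies $X_1(S_{t+1})=x_q$. This is clear if $X_1(S_t)\ge z$. If $X_1(S_t)<z$, Proposition~\ref{prop:drift}(a) with $k=1$ and $\eta_1\le w$ shows that the dispatched vehicle has $x$ coordinate less than $z+w/2=X_2(S_t)$. It is therefore the first vehicle, and all the others are downstream of $q$. This proves the claim, and consequently
$$\E\big[X_1(S_{t+1})^2\,\big|\,S_t\big]\ge\frac1L\int_0^zx^2\,dx=\frac{z^3}{3L}~.$$
By Eq.~\eqref{eq:basic1}, any configuration $S$ satisfies $u_S(q)\ge2(X_1(S)-x_q)_+$, and the right side has mean $X_1(S)^2/L$ for uniform $q$. Using $z^3\ge L^3-3L^2(L-z)$, we get
$$\E\,u_{S_{t+1}}(q_{t+2})\ge\frac{\E z^3}{3L^2}\ge\frac L3-\frac w2-\E\big[L-X_2(S_t)\big]~.$$
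Averaging over $t$ and using $\cJ_1\le L/3+w$ gives Eq.~\eqref{eq:second}.

\textbf{Step 2} (position of the second vehicle). Let $M\ge1$ be an integer. Apply Corollary~\ref{cor:window} with $k=1$, $\eta=w$, $b=X_{M+1}(S_0)$ and $T=M\lceil A\rceil$. Since $LM/T\le w$ and $M+T\le3MA$, Eq.~\eqref{eq:hyp} holds with $\epsilon=3\sqrt{3Lw\,\ell(3MA)}$. Letting $H\to\infty$ in Eq.~\eqref{eq:average} gives
\begin{equation}
D_2\le D_{M+1}+CL\sqrt{\ln(2MA)/A}~. \label{eq:D2}
\end{equation}

\textbf{Step 3} (part (b)). Take $M=n$, so that $D_{M+1}=0$. Eqs.~\eqref{eq:second} and~\eqref{eq:D2}, together with $w=L/A$ and $\cJ_1\ge L/3$, prove part (b).

\textbf{Step 4} (part (a)). Take $M=\lceil A\rceil^5$. By Theorem~\ref{thm:washout}, $D_{M+1}\le CL\sqrt{\ln(2A)/A}$. Since $\ln(2MA)\le C\ln(2A)$, Eqs.~\eqref{eq:second} and~\eqref{eq:D2} prove the second inequality of part (a). In particular, there is an absolute constant $A_0$ such that $\cJ_n\ge\cJ_1/2$ whenever $A\ge A_0$.

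Now let $A<A_0$. By Theorem~\ref{thm:washout}, there is an absolute constant $j$ with $D_j\le L/2$. Proposition~\ref{prop:stream}(b), with $a=0$, $b=X_j(S_t)$ and $N=j$, gives
$$\E\big[r_{S_t}(q_{t+1})\,\big|\,S_t\big]\ge\frac{X_j(S_t)^2}{9L\,\ell(j)}~,$$
which also holds trivially when $X_j(S_t)=0$. By Eq.~\eqref{eq:telescope} and Jensen's inequality,
$$\cJ_n\ge\frac{(L-D_j)^2}{9L\,\ell(j)}\ge\frac{L}{36\,\ell(j)}~.$$
Since $\ell(j)$ is bounded for $A<A_0$ and $\cJ_1\le4L/3$, the first inequality of part (a) follows.

\end{document}
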